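# THE NUMBER OF EXPONENTIALS IN AN EFFICIENT KERNEL ESTIMATE OF AN INFINITELY SMOOTH CURVE

Claude

*Autonomous unpublished manuscript*

The pseudo-spline kernel of order $p$ of Messer and Goldstein is built from $p$ damped exponentials. We find the least asymptotic maximum risk of any kernel with $p\le\rho\log n$ such terms. The setting is estimation at a point, in white noise on the line or half-line, of a curve whose Fourier transform decays like $\exp(-\gamma|\omega|^\alpha)$ in mean square. The risk of the best linear estimate is reached exactly when $\rho$ reaches an explicit threshold. For curves analytic in a strip, the interior threshold is about $0.0844$ per side, whereas the pseudo-spline kernel needs $1/4$. The boundary threshold is $2\pi^{-2}\log(1+\sqrt2)$, whereas the pseudo-spline kernel loses a factor of at least $e/2$ however its order is chosen. The boundary threshold also holds for the memory of arbitrary time-varying linear on-line estimates.

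*Key words and phrases.* Kernel, boundary kernel, analytic function, lower bound, rational approximation, recursive estimation.

## 1. Introduction

Messer and Goldstein (MG) (1993) gave a hierarchy of boundary corrected kernels derived from the equivalent kernel of a smoothing spline [Silverman (1984)]. The bandwidth enters by scaling alone, and the member of order $p$ is written in closed form using $p$ damped exponentials. The number of exponentials measures computational cost, since such kernel sums can be evaluated by recursions with one stored number per term; see Hofmeyr (2018).

MG remark after their Theorem 3.2 that the variance constant for estimating the curve itself tends to $1/\pi$ as $p\to\infty$. This is the constant of the optimal interior estimate of an analytic curve. One may therefore ask how far up the hierarchy one must go, whether other exponentials would do better, and what happens at the boundary. We obtain the following answers for the model (1) below.

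1. Among all kernels with at most $\rho\log n$ exponentials, the least risk has an explicit asymptotic form, both in the interior and at the boundary.
2. In each case there is a sharp value of $\rho$ from which on the restriction costs nothing.
3. In the interior, the spline kernel needs about three times the necessary number of terms for analytic curves, and this factor is unbounded over smoother classes. At the boundary it is never efficient.
4. No linear on-line method, exponential or not, is efficient with less memory than the boundary threshold.

The MG kernel is assembled from a kernel for the line and kernels for half-lines, and we treat these two settings. One observes

$$dY(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad \frac1{2\pi}\int e^{2\gamma|\omega|^\alpha}|\mathcal Ff(\omega)|^2d\omega\le1. \tag{1}$$

Here $W$ is a Wiener process, $\mathcal Ff(\omega)=\int f(t)e^{i\omega t}dt$, and $\alpha,\gamma>0$ are fixed. The case $\alpha=1$ describes curves analytic in a strip. We estimate $f(0)$ by $b^{-1}\int k(t/b)\,dY(t)$. In the *interior* problem $t$ ranges over the line, and in the *boundary* problem over $(0,\infty)$. Risk means maximum mean squared error over the class in (1).

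Put

$$L=\tfrac12\log n,\qquad b_n=(\gamma/L)^{1/\alpha},\qquad S(\omega)=e^{2L(1-|\omega|^\alpha)},\qquad R=1-\mathcal Fk.$$

After rescaling $k$ we may take $b=b_n$. By Parseval's identity and the Cauchy–Schwarz inequality, the risk is exactly $J(R)/(2\pi nb_n)$, where

$$J(R)=\int|1-R|^2+\int S|R|^2. \tag{2}$$

Over all square integrable kernels, the minimum of $J$ is $\int S/(1+S)$ in the interior. At the boundary it is $\int\log(1+S)$, by the filtering formula of Yovits and Jackson (1955). The best linear estimates thus have risks

$$r_n^I\sim\frac1{\pi nb_n},\qquad r_n^B\sim\frac{\alpha}{\alpha+1}\,\frac{\log n}{\pi nb_n}.$$

We call a sequence of estimates *efficient* if its risk is asymptotic to the relevant one of these.

A real kernel on $(0,\infty)$ *has $p$ terms* if it equals $\sum P_j(t)e^{-\lambda_jt}$, with polynomials $P_j$, $\operatorname{Re}\lambda_j>0$ and $\sum(1+\deg P_j)\le p$. A kernel on the line has $p$ terms if each of its halves does. Exponents and coefficients may depend on $n$, and no symmetry or moment conditions are imposed. The function $R$ is then rational with $R(\infty)=1$. Its degree is at most $p$ at the boundary and $2p$ in the interior.

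The minimax theory of classes like (1), with no restriction on the estimate, is developed by Golubev, Levit and Tsybakov (1996) and Lepski and Levit (1998). Carter, Eagleson and Silverman (1992) compare the smoothing spline with the minimax linear smoother under finite smoothness. Hofmeyr (2018) computes efficiencies for one family of exponential kernels. Song (2026) uses Hankel operators to obtain root-exponential lower bounds for finite-state prediction of a fixed long-memory process. In (2) the target changes with $n$, and a threshold appears. We know of no earlier determination of these thresholds or of the risk below them.

The link between extremal rational functions and condensers is classical [Gonchar (1969)], and varying weights are studied by Borwein, Rakhmanov and Saff (1996). Our extremal potential is a mixture of equilibrium potentials. That device is due to Buyarov and Rakhmanov (1999), and for Green potentials to Levin and Lubinsky (2001). The memory bound draws on the relations between state dimension, canonical correlations and Hankel operators; see Helson and Sarason (1967), Akaike (1975) and Jewell and Bloomfield (1983).

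Section 2 gives the formulas and Section 3 the main theorems. Section 4 treats the spline kernel, Section 5 compares some values, and the proofs are in Section 6.

## 2. Formulas for the bounds and the kernels

**2.1. The general formulas.** For $0<\kappa<1$ let

$$I_\alpha(\kappa)=\int_0^\kappa\frac{\omega^\alpha\,d\omega}{\sqrt{(\kappa^2-\omega^2)(1-\omega^2)}},\qquad I^*(\kappa)=\int_\kappa^1\frac{d\omega}{\sqrt{(\omega^2-\kappa^2)(1-\omega^2)}}.$$

Thus $I_0$ and $I^*$ are the complete elliptic integral of the first kind and its complement. The interior quantities are

$$\Phi_I(\rho)=\left\{\sup_{\kappa}\frac{I_0(\kappa)-2\pi\rho I^*(\kappa)}{I_\alpha(\kappa)}\right\}^{1/\alpha},\qquad \rho_I=\sup_\kappa\frac{I_0(\kappa)-I_\alpha(\kappa)}{2\pi I^*(\kappa)}. \tag{3}$$

For $\rho>0$ the first quotient tends to $-\infty$ as $\kappa\to0$ and to $1$ as $\kappa\to1$. Hence $1\le\Phi_I<\infty$. Since $\Phi_I^\alpha$ is convex, $\Phi_I$ is continuous.

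For the boundary, define

$$H(\omega)=\frac{\alpha}{\pi^2}\int_0^1y^{\alpha-1}\log\left|\frac{\omega+y}{\omega-y}\right|dy,\qquad \rho_B=\max_{\omega>0}H(\omega),$$

$$\Phi_B(\rho)=1+\frac{\pi(\alpha+1)}{\alpha}\sup_{0<a\le c}\int_a^c\{H(\omega)-\rho\}\sqrt{\frac{c^2-\omega^2}{\omega^2-a^2}}\,d\omega. \tag{4}$$

Note that $\Phi_I(\rho)=1$ exactly when $\rho\ge\rho_I$, and $\Phi_B(\rho)=1$ exactly when $\rho\ge\rho_B$.

The kernels that attain these bounds come from

$$Z(\omega)=\left(\frac\omega\Omega\right)^{2m}Z_0(\omega)^j,\qquad Z_0(\omega)=\prod_{i=1}^d\frac{(\omega-s_i)^2+y^2}{(\omega-s_i')^2+y^2}, \tag{5}$$

where $m\ge1$, $y>0$, and both sets of real nodes are symmetric about zero. The parameters are chosen in Lemma 6.2.

In the interior take $\mathcal Fk=1/(1+Z)$. At the boundary take the rational $R$ with $|R|^2=Z/(1+Z)$ and $R(\infty)=1$ that has no zeros or poles in the open upper half-plane. By partial fractions, both kernels are real and have $m+jd$ terms. The choice $j=0$ gives the spline kernels.

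**2.2. The case $\alpha=1$.** Here $I_1(\kappa)=\operatorname{artanh}\kappa$ and $H'(\omega)=\pi^{-2}\log|1-\omega^{-2}|$. The maximum of $H$ is at $1/\sqrt2$, and

$$\rho_I=\max_\kappa\frac{I_0(\kappa)-\operatorname{artanh}\kappa}{2\pi I^*(\kappa)}\approx0.0844,\qquad \rho_B=\frac2{\pi^2}\log(1+\sqrt2)\approx0.1786.$$

Neither constant depends on the width of the strip.

## 3. Properties of the best kernels

Throughout, the model is (1), the numbers $\alpha,\gamma,\rho>0$ are fixed, and $n\to\infty$.

**THEOREM 3.1.** *In the interior problem, the infimum of the risk over kernels with at most $\rho\log n$ terms is*

$$\{\Phi_I(\rho)+o(1)\}\,r_n^I.$$

*In particular, efficient kernels of this size exist if and only if $\rho\ge\rho_I$.*

**THEOREM 3.2.** *In the boundary problem, the infimum of the risk over kernels with at most $\rho\log n$ terms is*

$$\{\Phi_B(\rho)+o(1)\}\,r_n^B.$$

*In particular, efficient kernels of this size exist if and only if $\rho\ge\rho_B$.*

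REMARK 1. The lower bounds concern one point at a time. They therefore cover variable kernels whose exponents and coefficients change with the point of estimation.

REMARK 2. We show in Section 6 that $2\rho_I<\rho_B$. An efficient boundary kernel thus needs more exponentials than both halves of an efficient interior kernel together.

Next we drop the exponential form. An *on-line linear estimate* is

$$\hat f(x)=\int_{-\infty}^xK(x,t)\,dY(t),$$

with $K$ measurable and $K(x,\cdot)$ square integrable. Every $x$ is now a boundary point, so the least risk at $x$ is $r_n^B$. The estimate has *memory $p$* if the restrictions of $K(x,\cdot)$ to $t<0$, for $x>0$, span a space of dimension at most $p$. In other words, the record before time $0$ is kept only through $p$ linear statistics. Any linear recursion with $p$ states has this property, even if its coefficients vary with time.

**THEOREM 3.3.** *Let $\rho<\rho_B$. There are $C,\varepsilon>0$ such that, for large $n$, every on-line linear estimate with memory at most $\rho\log n$ satisfies*

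$$\frac1{\ell_n}\int_0^{\ell_n}\sup_fE\{\hat f(x)-f(x)\}^2dx\ge(1+\varepsilon)r_n^B,\qquad \ell_n=Cb_nL.$$

*If $\rho\ge\rho_B$, some on-line linear estimate with memory at most $\rho\log n$ is efficient uniformly in $x$.*

We make no corresponding claim for nonexponential smoothers in the interior.

## 4. The spline kernel

Write the bandwidth as $b=b_n/\Omega$. The translation invariant part of the MG kernel has

$$R(\omega)=\frac{\omega^{2p}}{\Omega^{2p}+\omega^{2p}}. \tag{6}$$

By the spline kernel at the boundary we mean their kernel at $x=0$, without the terms belonging to the other endpoint. This is the Green's function of the spline problem on the half-line. It uses the same $p$ exponentials and reproduces polynomials of degree less than $p$. Its $R$ therefore has a zero of order $p$ at the origin and has the poles of (6) in the lower half-plane. Hence $|R|^2$ equals the right side of (6).

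**THEOREM 4.1.** (i) *In the interior, the least risk of the spline kernel over all bandwidths and all $p\le\rho\log n$ is asymptotic to*

$$(\theta e^{1/\theta-1})^{1/\alpha}\,r_n^I,\qquad\theta=\min(1,4\rho/\alpha).$$

*It can thus be made efficient if and only if $\rho\ge\alpha/4$.*

(ii) *At the boundary, its least risk over all bandwidths and all orders is asymptotic to $e(1+\alpha)^{-1/\alpha}r_n^B$. This factor exceeds one for every $\alpha$.*

REMARK. For $\alpha\ge1$, the density $\alpha y^{\alpha-1}$ in the definition of $H$ is at most $\alpha$. This gives $2\rho_I<\rho_B\le\pi^{-2}\log(4e\alpha)$. The necessary number of terms grows at most logarithmically in $\alpha$, while the number the spline kernel needs in the interior grows linearly.

## 5. Numerical comparison

The table gives limiting ratios of interior risk to $r_n^I$ for $\alpha=1$.

| $\rho$ | Best kernel | Spline kernel |
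|---|---|---|
| $0.05$ | 4.29 | 10.9 |
| $\rho_I$ | 1 | 2.40 |
| $\rho_B$ | 1 | 1.07 |
| $0.25$ | 1 | 1 |

At the boundary the best ratio is $1$ from $\rho_B$ onward, while that of the spline kernel is at least $e/2\approx1.36$. These numbers are evaluations of the limiting formulas. Since $\log n$ grows slowly, they should not be read as finite sample efficiencies.

## 6. Proofs of theorems

For a function $u$ on the line, $u(z)$ denotes its Poisson integral in either half-plane, and $\tilde u$ its conjugate function for the upper half-plane. We call $\Lambda u=\tilde u'/\pi$ the *charge* of $u$. It is the density, on the line, of $-\Delta u/2\pi$.

We use the following standard identities for continuous compactly supported functions whose charges lie in $L^1\cap L^r$ for some $r>1$:

$$\int\Lambda u=0,\qquad u(z)=-\int\log|z-s|\,\Lambda u(s)\,ds,\qquad\int u\,\Lambda v=\int v\,\Lambda u. \tag{7}$$

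On an open interval where $u$ vanishes,

$$\Lambda u(\omega)=-\pi^{-2}\int u(s)(\omega-s)^{-2}ds. \tag{8}$$

Let $\psi(\omega)=(1-|\omega|^\alpha)_+$. Then $\int\psi=2\alpha/(\alpha+1)$ and $\Lambda\psi=H'$, where

$$H'(\omega)=\frac{2\alpha}{\pi^2}\,\omega^{\alpha-1}\ \mathrm{p.v.}\!\int_0^{1/\omega}\frac{y^\alpha\,dy}{y^2-1},\qquad\omega>0.$$

The integral is negative for $\omega>1$ and decreases to $-\infty$ on $(0,1)$. Also $H(0)=0$ and $H>0$ on $(0,\infty)$. So $H$ increases up to a point $\omega_0\in(0,1)$ and decreases afterward.

For $0<a<c$ put $D_a(\omega)=|(\omega^2-a^2)(\omega^2-c^2)|^{1/2}$, and call $\{a<|\omega|<c\}$ the *gap*. Define two test functions, zero for $|\omega|\ge c$ and otherwise given by

$$w_a(\omega)=\int_{\max(a,|\omega|)}^c\frac{ds}{D_a(s)},\qquad u_a(\omega)=\int_{\max(a,|\omega|)}^c\frac{c^2-s^2}{D_a(s)}\,ds.$$

Let $v_a=w_a/w_a(0)$. Let $g=|c^2-\omega^2|/D_a$ off the gap, and $g=0$ on it. Then

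$$\pi\Lambda w_a=\frac{1_{\{|\omega|<a\}}-1_{\{|\omega|>c\}}}{D_a},\qquad\pi\Lambda u_a=g-1. \tag{9}$$

To check this, take the branch of $\mathcal D(z)=\{(z^2-a^2)(z^2-c^2)\}^{1/2}$ asymptotic to $z^2$ in the upper half-plane. The boundary values of $-i/\mathcal D$ and $i\{(z^2-c^2)/\mathcal D-1\}$ have real parts $w_a'$ and $u_a'$, and imaginary parts as in (9).

In particular, $v_a$ is $1$ on $[-a,a]$, is $0$ on the rays $|\omega|\ge c$, and is harmonic elsewhere in the plane. By the maximum principle it increases with $a$.

The first lemma solves the extremal problem behind both Theorems 3.1 and 3.2.

**LEMMA 6.1.** *For each $c>\omega_0$ there are $a=a(c)\in(0,\min(1,c))$ and an even continuous $U\ge\psi$ with the following properties. Off the gap, $U=\psi$. The charge $\Lambda U$ is nonnegative on $|\omega|<a$, zero on the gap, and nonpositive on $|\omega|>c$. The mass $M(c)=\int(\Lambda U)_+$ satisfies*

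$$M(c)=\int\psi\,\Lambda v_a=\max_{0<s<c}\int\psi\,\Lambda v_s, \tag{10}$$

*and takes every value in $(0,2\rho_B)$ as $c$ varies. For $c\ge1$,*

$$M(c)=\max_\kappa\frac{2\{I_0(\kappa)-c^\alpha I_\alpha(\kappa)\}}{\pi I^*(\kappa)}. \tag{11}$$

PROOF. *Step 1: a mixing density.* Put $\bar c=\max(1,c)$, $\bar\psi=(\bar c^\alpha-|\omega|^\alpha)_+$ and $\beta=(\alpha-1)/2$. For $0<x<c^2$ and $0<s<c$ let

$$Q(x)=\operatorname{Re}\int_0^{\bar c^2}z^\beta(z-c^2)^{1/2}(z-x)^{-3/2}dz,\qquad q(s)=\frac{\alpha s}\pi Q(s^2).$$

The path is the upper semicircle and the branches are principal. For $|\omega|<c$,

$$\int_{|\omega|}^c\frac{s\,ds}{(s^2-\omega^2)^{1/2}(z-s^2)^{3/2}}=\frac{(c^2-\omega^2)^{1/2}}{(z-\omega^2)(z-c^2)^{1/2}}.$$

With (9), this gives

$$\int_0^c\Lambda w_s(\omega)\,q(s)\,ds=\frac\alpha{\pi^2}\operatorname{Re}\int_0^{\bar c^2}\frac{z^\beta\,dz}{z-\omega^2}=\Lambda\bar\psi(\omega),\qquad0<|\omega|<c. \tag{12}$$

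For $x$ bounded away from zero, $|z-c^2|\le C|z-x|$ on the path. Hence $q(s)=O(1+|\log(c-s)|)$ near $s=c$, locally uniformly in $c$.

*Step 2: $q$ changes sign exactly once, from positive to negative.* Let $Q_0$ be defined like $Q$, but with upper limit $c^2$. Then

$$Q_0(x)=2\frac d{dx}\int_0^xz^\beta\sqrt{\frac{c^2-z}{x-z}}\,dz=x^{\beta-1/2}\Big\{d_0-\sum_{j\ge1}d_j(x/c^2)^j\Big\}.$$

The series follows on substituting $z=xy$ and expanding $(c^2-xy)^{1/2}$. All $d_j$ are positive, and $d_j$ has exact order $1/j$. So $Q_0$ has a single zero $x_0$, and is positive before it and negative after it. This settles the case $c\ge1$.

If $c<1$, then $Q-Q_0$ is the integral of a positive function over $(c^2,1)$, so $Q>0$ on $(0,x_0]$. Also $Q(c^2-)=\pi^2H'(c)/\alpha<0$.

The $z$-derivative of $z^{\beta+1}(z-c^2)^{3/2}(z-x)^{-5/2}$ is $z^\beta(z-c^2)^{1/2}(z-x)^{-7/2}$ times a quadratic in $z-x$ with constant term $\frac52x(c^2-x)$. Integrating along the path gives

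$$\tfrac23x(c^2-x)Q''+A_1(x)Q'+A_0Q=(1-c^2)^{3/2}(1-x)^{-5/2}>0,$$

with real coefficients $A_1,A_0$. The same computation shows that $Q_0$ solves the homogeneous equation.

It follows that on $(x_0,c^2)$ every critical point of $Q/(-Q_0)$ is a strict local minimum. This ratio starts at $+\infty$ and is negative near $c^2$, so it changes sign exactly once.

In both cases, denote the zero of $q$ by $a_*$. The series also shows that $q(s)=O(s^{\alpha-1}+s)$ near $0$, so the integrals below converge.

*Step 3: the function $U$.* By (12), $h=\bar\psi-\int_0^cw_sq(s)\,ds$ is harmonic off the rays $|\omega|\ge c$, where it equals $\bar\psi$. Therefore $0\le h\le\bar c^\alpha-c^\alpha$.

Put $T(a)=\int_a^cw_s(0)q(s)\,ds$. Then

$$T(0)=\bar c^\alpha-h(0)\ge c^\alpha>\bar c^\alpha-1\ge0.$$

By Step 2, $T$ decreases on $(0,a_*)$ and then increases to $T(c)=0$. So $T(a)=\bar c^\alpha-1$ has a unique root $a$ in $(0,c)$, and $a<a_*$. The crossing is strict and $T$ is jointly continuous in $(a,c)$, so $a(c)$ is continuous. Define

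$$U=\bar\psi-\int_a^cw_sq(s)\,ds=h+\int_0^aw_sq(s)\,ds.$$

The second expression shows that $U>0$ on $(-c,c)$ and that $\Lambda U$ has the required signs there. Since $v_s$ increases with $s$, Step 2 gives

$$\int_a^cw_s(\omega)q(s)\,ds\le v_{a_*}(\omega)T(a)\le\bar c^\alpha-1,$$

with equality for $|\omega|\le a$. Hence $U\ge1-|\omega|^\alpha$, with equality on $[-a,a]$. Thus $U\ge\psi$ and $a<1$.

For $|\omega|>c$ we have $U=\bar\psi=\psi$. Applying (8) to $U-\psi$ gives $\Lambda U\le H'\le0$ there.

*Step 4: the mass.* For every $s<c$,

$$\int\psi\,\Lambda v_s\le\int U\Lambda v_s=\int v_s\Lambda U\le M(c),$$

with equality at $s=a$. This is (10).

If $c\ge1$, only $[-s,s]$ contributes to the first integral. Replacing $\psi$ there by $1-|\omega|^\alpha$ leaves the maximum unchanged, because $a<1$. The substitution $s=c\kappa$ gives (11).

By (10), $M$ is continuous. Since $a<1$, we have $M(c)\le2I_0(a/c)/\{\pi I^*(a/c)\}\to0$ as $c\to\infty$. Finally,

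$$\int\psi\,\Lambda v_s=\int v_sH'=2\int_s^cH\,|v_s'| \tag{13}$$

is twice an average of $H$ over $(s,c)$. Therefore $M(c)\ge2H(c)$, which tends to $2\rho_B$ as $c\downarrow\omega_0$. The intermediate value theorem completes the proof. □

Equations (10), (11) and (13) give $4\rho_I=M(1)<2\rho_B$, as stated in Remark 2.

For boundary kernels we need a form of Bode's integral [Bode (1945)]. Let $R=\prod(\omega-z_i)/(\omega-\zeta_i)$ come from a real kernel on $(0,\infty)$, so that $\operatorname{Im}\zeta_i<0$. Then

$$\int\operatorname{Re}(1-R)=\pi\sum(|\operatorname{Im}\zeta_i|+\operatorname{Im}z_i),\qquad-\int\log|R|=\pi\sum(|\operatorname{Im}\zeta_i|-|\operatorname{Im}z_i|).$$

The first identity follows by closing the contour above, and the second by direct integration. Since $|1-R|^2=|R|^2-1+2\operatorname{Re}(1-R)$,

$$\int|1-R|^2\ge\int(|R|^2-1-\log|R|^2), \tag{14}$$

with equality if no zero lies in the open upper half-plane.

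**LEMMA 6.2.** *Let $U$ and $M=M(c)$ be as in Lemma 6.1, let $\bar c=\max(1,c)$, and let $0<\eta<1$. For large $n$, (5) supplies*

(i) *an interior kernel with at most $(M+2\eta)L/2$ terms and $J(R)\le2\bar ce^{3\eta}+o(1)$;*

(ii) *a boundary kernel with at most $(M+2\eta)L$ terms and $J(R)\le2L\int U+C\bar c\eta L$, where $C$ is absolute.*

PROOF. Choose $y>0$ so that $|U(\omega+iy)-U(\omega)|<\eta^2/4$ for all real $\omega$. The positive and negative parts of $\Lambda U$ are symmetric, have mass $M$, and have finite logarithmic moments. Moreover,

$$\Big|\log|\omega+iy-s|-\log|\omega+iy-s'|\Big|\le\log(1+|s-s'|/y).$$

By truncation and discretization, we may therefore replace each part by $d$ symmetric atoms of mass $M/d$, changing the potential (7) at height $y$ by less than $\eta^2/4$. With these atoms as the nodes $s_i$ and $s_i'$,

$$\left|\frac M{2d}\log Z_0+U\right|\le\frac{\eta^2}2\quad\text{on the line}.$$

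For large $\tau$ take $j=\lceil M\tau/d\rceil$, $m=\lceil\eta\tau\rceil$ and $\Omega=\bar ce^{2\eta}$. Then $m+jd\le(M+2\eta)\tau$ and $|j\log Z_0+2\tau U|\le2\eta^2\tau$. Hence

$$\left(\frac\omega{\bar ce^{3\eta}}\right)^{2m}e^{-2\tau U}\le Z\le\left(\frac\omega{\bar c}\right)^{2m}e^{-2\tau(U+\eta^2)}. \tag{15}$$

Take $\tau=L/2$ in the interior and $\tau=L$ at the boundary. In both cases $S|R|^2\le e^{-2L\eta^2}$ on $[-1,1]$, and $|R|\le1$ everywhere. So the bias term in (2) tends to zero.

In the interior, $0\le1-R\le\min(1,1/Z)$, and $U$ vanishes outside $[-\bar c,\bar c]$. Thus (15) gives (i).

At the boundary, equality holds in (14). The variance term is then at most

$$\int\log(1+1/Z)\le2L\int U+\int\log\{1+(\bar ce^{3\eta}/\omega)^{2m}\}\,d\omega.$$

The last integral is $O(\bar cm)$, which gives (ii). □

In the interior, the variance controls the length of the set where $R$ is small, but not its shape. The next lemma, in the spirit of Beurling's shove theorem, reduces this set to an interval. For a finite union $D$ of bounded open intervals, let $G_D$ be the Green's function of the plane slit along $\mathbb R\setminus D$, with singularity $-\log|z-s|$.

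**LEMMA 6.3.** *Let $\phi(\omega)=\int_0^\omega1_D$, and let $D'$ be a bounded open interval containing $\phi(D)$. Then*

$$G_D(\omega,s)\le G_{D'}(\phi(\omega),\phi(s)),\qquad\omega,s\in D.$$

PROOF. Fix $s$. On the line put $F=G_{D'}(\cdot,\phi(s))$, zero off $D'$, and $F^*=(F\circ\phi)1_D$.

On a component $A$ of $D$ we have $\phi(\omega)=\omega-\tau$ for some $\tau$, so $F^*-F(\cdot-\tau)$ vanishes on $A$. The map $\phi$ preserves measure on $D$ and does not increase distances. Thus, for $\omega\in A$,

$$\int_{A^c}\frac{F^*(y)}{(\omega-y)^2}dy\le\int_{D\setminus A}\frac{F(\phi(y))}{\{\phi(\omega)-\phi(y)\}^2}dy\le\int_{A^c}\frac{F(y-\tau)}{(\omega-y)^2}dy.$$

By (8), $F^*-F(\cdot-\tau)$ has nonnegative charge on $A$. The Poisson integral of $F^*$ is therefore a nonnegative superharmonic function on the slit plane, with a unit logarithmic pole at $s$. Any such function dominates $G_D(\cdot,s)$. □

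PROOF OF THEOREM 3.1. The unrestricted minimum of $J$ tends to $2$, so we must show that the restricted infimum tends to $2\Phi_I(\rho)$.

For the upper bound, take $\rho'<\rho$ and $c=\Phi_I(\rho')$. By (11), $M(c)\le4\rho'$. Apply Lemma 6.2(i), let $\eta\to0$, and then let $\rho'\uparrow\rho$.

For the lower bound, suppose that along a subsequence $J(R)\le2c_0$ and $p\le2\rho L$. Necessarily $c_0\ge1$. Fix $c>c_0$, and choose $\epsilon\in(0,1)$ with $c_0/(1-\epsilon)^2<c$. Let

$$D=(-1,1)\cup\{\omega\in\mathbb R:|R(\omega)|<\epsilon\}.$$

The variance term bounds the length of the second set by $2c_0/(1-\epsilon)^2$. The bias term shows that this set covers $(-1,1)$ apart from length $o(1)$. So for large $n$, Lemma 6.3 applies with an interval $D'\supset(-1,1)$ of length $2c$, and $\phi$ is the identity on $(-1,1)$.

*A test measure.* Let $a=a(c)$, and let $\mu$ have density $\Lambda v_a$ on $[-a,a]$. Its potential for $G_{(-c,c)}$ is $v_a\le1$, and $\int\psi\,d\mu=M(c)$. Since $D'$ need not be centered, we transport $\mu$ to it.

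Give each interval $(l_1,l_2)$ the hyperbolic length element $(l_2-l_1)\,d\omega/\{(\omega-l_1)(l_2-\omega)\}$. For $r<1$, the length of $[-r,r]$ in $D'$ is at least its length in $(-c,c)$. Hence there are $a'\le a$ and an increasing Möbius map from $(-c,c)$ onto $D'$ that takes $[-a,a]$ to $[-a',a']$. Let $\mu'$ be the image of $\mu$. By conformal invariance, its potential for $G_{D'}$ is at most $1$.

The density of $\mu$ with respect to hyperbolic length is proportional to $\{(c^2-\omega^2)/(a^2-\omega^2)\}^{1/2}$, which increases with $|\omega|$. So among subintervals of $[-a,a]$ of a given hyperbolic length, the centered one has least mass. It follows that $\mu'[-r,r]\ge\mu[-r,r]$ for $r<a'$, and this is trivial for $r\ge a'$. The two measures have equal total mass, so

$$\int\psi\,d\mu'\ge M(c). \tag{16}$$

The possible intervals $D'$ form a compact family. The densities of $\mu'$ are therefore bounded in $L^{3/2}$, uniformly in $n$.

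*Counting zeros.* Lemma 6.3 gives $\int G_D(\omega,z)\,d\mu'(\omega)\le1$ for real $z$. The Poisson formula extends this to nonreal $z$.

Since $|R|\ge\epsilon$ on the slits and at infinity, the maximum principle gives $\log(\epsilon/|R|)\le\sum G_D(\cdot,z_i)$. The sum runs over the zeros of $R$, of which there are at most $2p$. Thus

$$\int\log(\epsilon/|R|)\,d\mu'\le2p.$$

On the other hand, Hölder's inequality and the bound on $J$ give

$$\int(L\psi+\log|R|)\,d\mu'\le\tfrac32\int(S|R|^2)^{1/3}d\mu'=O(1).$$

With (16), these yield $LM(c)\le2p+O(1)$. Hence $M(c)\le4\rho$, and (11) implies $c\ge\Phi_I(\rho)$. Let $c\downarrow c_0$. □

PROOF OF THEOREM 3.2. Fix $0<a<c$. By (7) and (9), a kernel with $p$ terms satisfies

$$-\int(g-1)\log|R|=\pi\sum\{u_a(z_i)-u_a(\zeta_i)\}\le\pi p\,u_a(0).$$

Combining this with (14), and then minimizing pointwise over $|R|^2$, gives

$$\begin{aligned}J(R)&\ge\int\{(1+S)|R|^2-1-g\log|R|^2\}-2\pi p\,u_a(0)\\&\ge\int g\log(1+S)+\int(g-1-g\log g)-2\pi p\,u_a(0).\end{aligned}$$

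The second integral in the last line is finite and does not depend on $n$. Also $\log(1+S)\ge2L\psi$. So for $p\le2\rho L$,

$$\frac{J(R)}{2L}\ge\int g\psi-2\pi\rho\,u_a(0)-o(1).$$

By reciprocity, $\int(g-1)\psi=\pi\int u_aH'$. Integration by parts then gives

$$\int g\psi-2\pi\rho\,u_a(0)=\int\psi+2\pi\int_a^c(H-\rho)\sqrt{\frac{c^2-\omega^2}{\omega^2-a^2}}\,d\omega. \tag{17}$$

The unrestricted minimum of $J$ is asymptotic to $2L\int\psi$. Taking the supremum over $a$ and $c$ proves the lower bound.

For the upper bound, let $0<\rho'<\min(\rho,\rho_B)$. Choose $c$ with $M(c)=2\rho'$, and take $a=a(c)$. By Lemma 6.1,

$$\int U=\int gU-\pi\int u_a\Lambda U=\int g\psi-2\pi\rho'u_a(0).$$

By (17), this is at most $\Phi_B(\rho')\int\psi$. Lemma 6.2(ii), with $\eta\to0$, bounds the upper limit of the risk ratio by

$$\int U\Big/\int\psi\le\Phi_B(\rho').$$

The left side is finite, so the lower bound shows that $\Phi_B(\rho)<\infty$ for every $\rho>0$. Being convex, $\Phi_B$ is continuous. Let $\rho'\uparrow\min(\rho,\rho_B)$. □

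For Theorem 3.3, write $\|h\|_\sigma^2=(2\pi)^{-1}\int\sigma|\mathcal Fh|^2$. We use the following theorem of Adamyan, Arov and Krein (AAK) (1971). Let $\varphi\in L^\infty(\mathbb R)$, and let $s_0\ge s_1\ge\cdots$ be the singular values of the form $\int\varphi F_1F_2$ on the Hardy space $H^2$ of the upper half-plane. Then

$$s_m=\inf\|\varphi-A/B\|_\infty,$$

where $A$ ranges over $H^\infty$ and $B$ over Blaschke products of degree at most $m$.

**LEMMA 6.4.** *Let $0<\rho'<\rho_B$. There are $\delta,C>0$ such that, for large $L$, some subspace $\mathcal G\subset L^2[0,CL]$ of dimension at least $2\rho'L$ satisfies*

$$\inf_{h_-\in L^2(-\infty,0)}\|h-h_-\|_{1+S}^2\le e^{-\delta L}\|h\|_{1+S}^2,\qquad h\in\mathcal G.$$

PROOF. Since $\int(H')_+=2\rho_B$, there are a smooth compactly supported $\chi$, with $0\le\chi\le1$, and a $\delta>0$ such that

$$\int\chi H'>2\rho'+4\delta\|\Lambda\chi\|_1. \tag{18}$$

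Let $F$ be a Fejér mean of $e^{-2\psi}$, chosen so that $\psi_1=-\frac12\log F$ is uniformly within $\delta$ of $\psi$. The function $\psi_1$ is even, Lipschitz and integrable.

Put $j=\lceil L\rceil$ and $\sigma=F^{-j}$. Then $1/\sigma$ is the Fourier transform of a measure on $[-CL,CL]$, for a fixed $C$. Moreover,

$$|\log\{(1+S)/\sigma\}|\le2\delta L+O(1). \tag{19}$$

Factor $\sigma=|\exp\{j(\psi_1+i\tilde\psi_1)\}|^2$. This identifies the canonical correlations between $L^2(0,\infty)$ and $L^2(-\infty,0)$, in the norm $\|\cdot\|_\sigma$, with the singular values above for $\varphi=e^{-2ij\tilde\psi_1}$. The form is compact, because $\varphi$ is continuous on the line and at infinity.

Let $m=\lceil2\rho'L\rceil$, and suppose that $s_m<1-e^{-6\delta L}$. By AAK,

$$\|B\varphi-A\|_\infty<1-e^{-6\delta L}$$

for some $A$ and $B$ as above. Since $B\varphi$ is uniformly continuous, we may replace $A$ by $A(\cdot+iy)$ for small $y>0$. Then $A$ is analytic across the line. On the line $e^{-6\delta L}\le|A|\le2$, and suitable continuous arguments satisfy

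$$|2j\tilde\psi_1+\arg A-\arg B|<\pi/2. \tag{20}$$

The argument of $B$ increases, by at most $2\pi m$ in total. Also, $\log|A|$ is bounded above by its Poisson integral, so the Cauchy–Riemann equations give $(\arg A)'\ge\pi\Lambda\log|A|$. Integrating the expression in (20) against $-\chi'$, we obtain

$$2\pi j\int\psi_1\Lambda\chi\le2\pi m-\pi\int\log|A|\,\Lambda\chi+O(1)\le2\pi m+6\pi\delta L\|\Lambda\chi\|_1+O(1).$$

But $\int\psi_1\Lambda\chi\ge\int\chi H'-\delta\|\Lambda\chi\|_1$, so this contradicts (18) for large $L$.

Hence $s_m\ge1-e^{-6\delta L}$. Let $\mathcal G$ be spanned by the first $m+1$ canonical vectors in $L^2(0,\infty)$, which may be taken real. On $\mathcal G$, the squared relative distance to $L^2(-\infty,0)$ is at most $2e^{-6\delta L}$ in the $\sigma$ norm. By (19), it is at most $e^{-\delta L}$ in the required norm for large $L$.

It remains to check the support. Each of these canonical vectors $h$ is the $\sigma$-projection onto $L^2(0,\infty)$ of some $h_-\in L^2(-\infty,0)$. By orthogonality, $\sigma\mathcal F(h_--h)$ is the transform of a function on $(-\infty,0]$. Multiplying by $1/\sigma$ shows that $h_--h$ vanishes beyond $CL$. □

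PROOF OF THEOREM 3.3. A translation kernel with $p$ terms has memory $p$. The second assertion thus follows from Theorem 3.2 by reversing time.

For the first, measure time in units of $b_n$ and rescale $K$ accordingly. Let $X$ be a centered stationary Gaussian process with spectral density $S/2\pi$, independent of $W$. Apply the kernel to $dY^\circ=X\,dt+dW$, and call the result $\hat X$. By (2), the risk at $x$ multiplied by $nb_n$ equals $E\{\hat X(x)-X(x)\}^2$.

Let $X^*(x)$ be the conditional mean of $X(x)$ given the increments of $Y^\circ$ up to $x$. Its mean squared error is $nb_nr_n^B$, which has exact order $L$. Fix $\rho<\rho'<\rho_B$, apply Lemma 6.4, and put $\ell=CL$. By orthogonality, it suffices to bound

$$\mathcal E=\int_0^\ell E(\hat X-X^*)^2dx$$

below by a positive multiple of $L^2$. We may assume that $\mathcal E<\infty$.

Let $\mathcal P$ be the $\sigma$-field of the record before $0$. The innovation $dW^*=dY^\circ-X^*dt$ is a Wiener process in the observation filtration, and so is independent of $\mathcal P$. On $[0,\ell]$ set

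$$dN=dY^\circ-\hat X\,dt=dW^*+(X^*-\hat X)\,dt.$$

A Wiener process with adapted drift $\xi$ has relative entropy at most $\frac12E\int\xi^2$ with respect to Wiener measure [Lehec (2013), Proposition 1; compare Kadota, Zakai and Ziv (1971)]. Applying this conditionally on $\mathcal P$ bounds the mutual information:

$$\mathrm I(\mathcal P;N)\le\mathcal E/2. \tag{21}$$

By the memory assumption, for $0<x<\ell$,

$$\hat X(x)=\sum_{i=1}^pa_i(x)\xi_i+\int_0^xK(x,t)\,dY^\circ(t),$$

where the $\xi_i$ are $\mathcal P$-measurable, $a_i\in L^2[0,\ell]$ and $p\le2\rho L$. The kernel in the last term defines a Hilbert–Schmidt Volterra operator $V$ on $L^2[0,\ell]$, so $1-V^*$ is invertible.

Consider those $h\in\mathcal G$ for which $h_1=(1-V^*)^{-1}h$ is orthogonal to every $a_i$. They form a space of dimension at least $2(\rho'-\rho)L$, and for them

$$\int h\,dY^\circ=\int h_1\,dN.$$

These Gaussian variables have variance $\|h\|_{1+S}^2$. By Lemma 6.4, conditioning on $\mathcal P$ multiplies the variance of each of them by at most $e^{-\delta L}$. The determinant formula for Gaussian mutual information gives

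$$\mathrm I(\mathcal P;N)\ge(\rho'-\rho)\delta L^2.$$

Together with (21), this is the required bound. □

PROOF OF THEOREM 4.1. Let $d=2$ in the interior and $d=1$ at the boundary, so that $|R|^2=\{1+(\Omega/\omega)^{2p}\}^{-d}$. By (6) and (14), the variance terms are respectively

$$\Omega\int\frac{d\omega}{(1+\omega^{2p})^2}\qquad\text{and}\qquad(2p-1)\Omega\int\frac{d\omega}{1+\omega^{2p}}.$$

Both are at least $\Omega/2$. As $p\to\infty$, they are asymptotic to $2\Omega$ and $4p\Omega$.

For the lower bounds we may assume $J(R)=O(L)$. Fix $\omega\in(0,1)$. Since $|R|$ increases on $(0,\infty)$, the part of the bias integral over $[\omega,\omega+1/L]$ gives

$$dp\log(\Omega/\omega)\ge L(1-\omega^\alpha)-O(\log L). \tag{22}$$

As $\Omega=O(L)$, this forces $p\to\infty$.

Conversely, suppose that $\Omega$ is fixed, that $p/L\to\lambda>0$, and that $d\lambda\log(\Omega/\omega)>1-\omega^\alpha$ on $(0,1]$. Then the bias term tends to zero, because $|R|\le\min(1,|\omega/\Omega|^{dp})$.

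In the interior, the least limiting risk ratio is therefore

$$\sup_{0<\omega\le1}\omega\exp\{(1-\omega^\alpha)/(4\rho)\}.$$

The supremum is attained at $\omega^\alpha=\theta$, which gives (i).

At the boundary, use (22) at $\omega_*=(1+\alpha)^{-1/\alpha}$, together with $\log y\le y/e$. This gives

$$p\Omega\ge\{e\omega_*-o(1)\}\frac{\alpha L}{\alpha+1},$$

so the lower limit of the risk ratio is at least $e\omega_*$.

For attainment take $\lambda=\alpha/(\alpha+1)$. The function $\lambda\log(e\omega_*/\omega)+\omega^\alpha$ has minimum $1$, at $\omega_*$. Every $\Omega>e\omega_*$ thus gives vanishing bias and limiting ratio $\Omega$. Finally, $e\omega_*>1$ because $\log(1+\alpha)<\alpha$. □
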